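# A Short Proof of the Decomposition Theorem for Sign and Basis Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Decomposition Theorem of Lim et al. (2023), which underlies the universality of SignNet and BasisNet. The proof covers arbitrary topological spaces and uses only the definitions of the product and quotient topologies. We also simplify the passage from this theorem to universality. The original argument encodes a $d$-dimensional eigenspace in $\mathbb R^{2d(n-d)}$ by the strong Whitney embedding theorem. We reach the same dimension with an explicit linear function of the projector, verified by a Vandermonde argument and a parity count. No differential topology or invariant theory is needed.

## 1 Introduction

An eigensolver returns an arbitrary sign for each eigenvector and an arbitrary orthonormal basis for each eigenspace. A model that processes eigenvectors should not depend on these choices. Lim et al. (2023) introduced SignNet and BasisNet for this purpose. Both networks encode each eigenspace separately and then combine the codes. The Decomposition Theorem says that this design loses nothing: every continuous function invariant to a product of groups factors through invariant encoders of the individual factors.

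The original proof forms the quotient of the product space, identifies it with the product of the quotients, passes the function to the quotient, and inverts a product embedding. Applying the theorem to eigenspaces then takes three substantial results: Whitney's embedding theorem in dimension twice that of the manifold, the first fundamental theorem of $O(d)$, and the universality of invariant graph networks.

In this work, we prove the theorem and its universality corollaries without these steps. We define the outer function by the only possible formula and check its continuity on a single box (Appendix A.1). For eigenspaces, we write down the encoder (Appendix A.2). All hypotheses and dimension bounds are those of the original statements. Beyond basic topology and linear algebra, the Decomposition Theorem needs no outside result, and its corollary needs only Tietze's extension theorem and the approximation theorem for ordinary MLPs.

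## 2 Sign and Basis Invariant Decompositions

Let $\mathrm{St}(d,n)$ be the compact set of $n\times d$ real matrices with orthonormal columns, where $1\le d\le n$. Rows are indexed by $[n]=\{0,\dots,n-1\}$.

**Basis invariance.** A function $f$ on $\mathrm{St}(d_1,n)\times\dots\times\mathrm{St}(d_l,n)$ is *basis invariant* if
$$f(V_1Q_1,\dots,V_lQ_l)=f(V_1,\dots,V_l)\qquad\text{for all } Q_i\in O(d_i).$$

**Sign invariance.** This is the case where every $d_i=1$. Each input is then a vector on the sphere $\mathbb S^{n-1}$, and each $Q_i$ is $\pm1$.

**Permutation equivariance.** If $f$ takes values in $\mathbb R^{n\times d_{\rm out}}$, it is *permutation equivariant* if applying one permutation to the rows of every $V_i$ applies that permutation to the rows of the output.

### 2.1 Warmup: Encoding One Eigenspace

We encode a subspace by weighted sums along the anti-diagonals of its projector. Put $e=\min(d,n-d)$ and
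$$I=\{(j,m)\in\mathbb Z^2:\ 0\le j<e,\ \ 2j<m\le 2n-2-2j\}.$$
For an $n\times n$ matrix $P$, define $L_d(P)\in\mathbb R^I$ by
$$L_d(P)_{j,m}=\sum_{p+q=m}(p-q)^{2j}\,P_{pq},\tag{1}$$
where $p,q\in[n]$ and $0^0=1$. The number of coordinates is
$$|I|=\sum_{j=0}^{e-1}(2n-2-4j)=2e(n-e)=2d(n-d).$$

**Proposition 1.** *For $V,W\in\mathrm{St}(d,n)$, we have $L_d(VV^\top)=L_d(WW^\top)$ if and only if $W=VQ$ for some $Q\in O(d)$.*

For $d=1$, the vector $L_1(vv^\top)$ lists the $2n-2$ nonconstant coefficients of the polynomial $(\sum_p v_pt^p)^2$.

### 2.2 Decomposing Functions of Multiple Spaces

The following is the Decomposition Theorem of Lim et al. (2023) in its formal version. We write $\pi_i:\mathcal X_i\to\mathcal X_i/G_i$ for the orbit map. By definition, a subset of $\mathcal X_i/G_i$ is open exactly when its preimage under $\pi_i$ is open. A *topological embedding* is a homeomorphism onto its image.

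**Theorem 1 (Decomposition Theorem).** *For $i=1,\dots,k$, let a topological group $G_i$ act continuously on a topological space $\mathcal X_i$, and let $\psi_i:\mathcal X_i/G_i\to\mathbb R^{a_i}$ be a topological embedding. Let $f:\mathcal X_1\times\dots\times\mathcal X_k\to\mathbb R^{d_{\rm out}}$ be continuous and invariant to $G=G_1\times\dots\times G_k$. Then there are continuous maps $\phi_i:\mathcal X_i\to\mathbb R^{a_i}$ and $\rho:\mathcal Z\to\mathbb R^{d_{\rm out}}$, with $\mathcal Z\subseteq\mathbb R^{a_1+\dots+a_k}$, such that*
$$f(x_1,\dots,x_k)=\rho\big(\phi_1(x_1),\dots,\phi_k(x_k)\big).\tag{2}$$
*They can be chosen so that:*

1. *each $\phi_i$ is $G_i$ invariant;*
2. *$\mathcal Z$ is compact if every $\mathcal X_i$ is compact;*
3. *$\phi_i=\phi_j$ whenever $\mathcal X_i=\mathcal X_j$ and $G_i=G_j$.*

In item 3, equal factors are understood to carry the same action, and we give them a common embedding. If their dimensions $a_i$ differ, we use the smallest and pad with zeros.

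## 3 Universality of SignNet and BasisNet

We recall the three architectures of Lim et al. (2023) that are universal.

**Unconstrained-SignNet** computes $\rho\big([\phi(v_i,x_i)+\phi(-v_i,x_i)]_{i=1}^k\big)$. Here the $x_i$ are optional features, such as eigenvalues, and brackets denote concatenation.

**Unconstrained-BasisNet** computes $\rho\big([\phi_{d_i}(V_iV_i^\top)]_{i=1}^l\big)$.

**Expressive-BasisNet** has the same form, with $\rho$ and the $\phi_{d_i}$ being invariant graph networks (IGNs) of arbitrary tensor order. A tensor of order $t$ with $c$ channels is a map $T:[n]^t\to\mathbb R^c$. A permutation $\tau$ acts by $(\tau T)(s)=T(\tau^{-1}\circ s)$. An IGN alternates equivariant affine maps between tensor spaces with an entrywise activation $\sigma$. We allow any continuous nonpolynomial $\sigma$, such as ReLU.

**Corollary 1 (Universality).**

(a) *Let $\Omega\subseteq\mathbb R^c$ be compact, with $c=0$ if there are no features. A continuous $f:(\mathbb S^{n-1}\times\Omega)^k\to\mathbb R^{d_{\rm out}}$ is sign invariant in its sphere arguments if and only if it is an Unconstrained-SignNet with a continuous $\rho:\mathbb R^{(2n-2+c)k}\to\mathbb R^{d_{\rm out}}$ and*
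$$\phi(v,x)=\tfrac12\big(L_1(vv^\top),\,x\big).$$

(b) *A continuous $f:\prod_i\mathrm{St}(d_i,n)\to\mathbb R^{d_{\rm out}}$ is basis invariant if and only if it is an Unconstrained-BasisNet with $\phi_d=L_d$ and a continuous $\rho:\mathbb R^{\sum_i 2d_i(n-d_i)}\to\mathbb R^{d_{\rm out}}$.*

(c) *Every continuous, basis invariant, permutation equivariant $f:\prod_i\mathrm{St}(d_i,n)\to\mathbb R^{n\times d_{\rm out}}$ is a uniform limit of Expressive-BasisNets. One hidden layer of tensor order $n$ suffices.*

The encoders in (a) and (b) are fixed polynomials, so only $\rho$ depends on the target function. Table 1 compares the ingredients of the two proofs.

| Step | Lim et al. (2023) | This paper |
|---|---|---|
| Constructing a continuous $\rho$ | Product of quotient maps, uniqueness of quotients, passage to the quotient, inverse embedding | One box around each point |
| Encoding in $\mathbb R^{2d(n-d)}$ | Smooth structure of the Grassmannian, strong Whitney theorem | Formula (1) |
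| Reduction to $VV^\top$ | First fundamental theorem of $O(d)$ | Built into (1) |
| Permutation equivariance | IGN universality (Keriven & Peyré, 2019) | Averaging one MLP |

*Table 1: What each proof uses.*

## 4 Related Work

**Decomposition theorems.** Theorem 1 and the universality statements are due to Lim et al. (2023). Our proof of Theorem 1 keeps their choice of $\phi_i$. Like theirs, it uses the classical observation that the translates of an open set form an open set. The saving is that the quotient of the product never has to be formed or identified. Dym & Gortler (2022, Proposition 1.3) factor invariant functions through orbit-separating maps on compact sets, which does not cover the noncompact spaces allowed in Theorem 1. They also obtain $2D+1$ generic separating invariants on semialgebraic sets of dimension $D$, using real algebraic geometry.

**Explicit embeddings.** Embedding projective space by squaring polynomials goes back to Hopf (1940) and James (1959). Bounding the rank of a matrix through Vandermonde conditions on its outermost nonzero diagonal is also a known technique. We take it from Cubitt et al. (2008); see also Forbes & Shpilka (2012). The closest work to Proposition 1 is that of Heinosaari et al. (2013), who use this technique to identify low-rank quantum states and use anti-diagonal sums to identify pure states.

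For real symmetric matrices of rank at most $d\le n/2$, Xu (2018) shows that $2d(n-d)+d$ generic linear measurements suffice. We save $d$ of these for projectors by using the classical fact that a difference of two orthogonal projectors of equal rank has even rank. This parity step is what reaches Whitney's dimension. We do not know an earlier source for (1) when $d\ge2$.

**Symmetrization.** The proof of Corollary 1(c) is the standard group averaging construction, written out for IGNs. We claim no novelty for this idea; see Maron et al. (2019), Ravanbakhsh (2020) and Yarotsky (2022).

## 5 Conclusion and Discussion

The Decomposition Theorem reduces to the fact that the encoders send open boxes to open boxes. Its proof uses no property of the target $\mathbb R^{d_{\rm out}}$, and it uses only that each group element acts as a homeomorphism. For eigenspaces, elementary linear algebra gives the embeddings that the theorem assumes, in the dimensions previously obtained from Whitney's theorem. We do not claim that these dimensions are minimal. As in the original work, the network in Corollary 1(c) is too large for practical use.

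## A Proofs of Universality

### A.1 Proof of the Decomposition Theorem

*Proof of Theorem 1.* Set $\phi_i=\psi_i\circ\pi_i$, $\phi=\phi_1\times\dots\times\phi_k$ and $\mathcal Z=\prod_i\phi_i(\mathcal X_i)$. Items 1–3 are immediate. The map $\phi$ is onto $\mathcal Z$ and its fibers are the $G$-orbits. Hence $\rho(\phi(x)):=f(x)$ defines a function on $\mathcal Z$ satisfying (2).

To see that $\rho$ is continuous at $\phi(x)$, let $N$ be a neighborhood of $f(x)$. Choose an open box $U=\prod_iU_i$ containing $x$ with $f(U)\subseteq N$. The set $\pi_i^{-1}(\pi_i(U_i))=\bigcup_{g\in G_i}gU_i$ is open, so $\pi_i(U_i)$ is open. Since $\psi_i$ is an embedding, $\phi_i(U_i)$ is open in $\phi_i(\mathcal X_i)$. Thus $\phi(U)=\prod_i\phi_i(U_i)$ is a neighborhood of $\phi(x)$ in $\mathcal Z$, and
$$\rho(\phi(U))=f(U)\subseteq N.\qquad\blacksquare$$

### A.2 Proof for One Eigenspace

*Proof of Proposition 1.* If $W=VQ$, then $WW^\top=VV^\top$. For the converse, let $\Delta=VV^\top-WW^\top$ and suppose $L_d(\Delta)=0$. It suffices to show $\Delta=0$. Indeed, $Q=V^\top W$ then satisfies $VQ=WW^\top W=W$, and $Q^\top Q=W^\top VQ=W^\top W$ is the identity.

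**The rank of $\Delta$ is even and at most $2e$.** Let $M$ and $N$ be the column spaces of $V$ and $W$. If $\Delta x=0$, then $y=VV^\top x=WW^\top x$ lies in $M\cap N$, and $x-y$ is orthogonal to both spaces. Conversely, $\Delta$ vanishes on $M\cap N$ and on $(M+N)^\perp$. So $\ker\Delta=(M\cap N)\oplus(M+N)^\perp$. Since $\dim(M\cap N)+\dim(M+N)=2d$, we get
$$\operatorname{rank}\Delta=2\big(d-\dim(M\cap N)\big)=2\big(\dim(M+N)-d\big).$$
This is even, and at most both $2d$ and $2(n-d)$.

**The last anti-diagonal bounds the rank from below.** Suppose $\Delta\ne0$. Let $m$ be the largest integer such that the anti-diagonal $p+q=m$ contains a nonzero entry. Let its nonzero entries lie in rows $p_1<\dots<p_r$. By maximality of $m$, the matrix $(\Delta_{p_s,\,m-p_t})_{s,t=1}^r$ is triangular with nonzero diagonal. Therefore $r\le\operatorname{rank}\Delta$.

Let $J\ge0$ be the least integer with $(J,m)\notin I$. As $\Delta$ is symmetric, we can merge the equal terms $(p,q)$ and $(q,p)$ in (1) to obtain
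$$\sum_y w_y\,y^j=0\qquad(0\le j<J).$$
Here $y$ runs over the distinct values of $(p-q)^2$ at the $r$ nonzero entries, and every $w_y$ is nonzero. Square Vandermonde matrices with distinct nodes are invertible, so there are at least $J+1$ such values. Each nonzero value accounts for two entries. Hence
$$2J+1\le r\le\operatorname{rank}\Delta\le 2e.\tag{3}$$

**The rank of $\Delta$ is odd.** By (3), $J<e$. The anti-diagonal has at most $2n-1-m$ entries, so (3) also gives $m\le2n-2-2J$. Since $(J,m)\notin I$, we must have $m\le2J$. All nonzero entries of $\Delta$ then lie in rows $0,\dots,2J$, so its rank is at most $2J+1$. By (3) the rank equals $2J+1$, contradicting that it is even. $\blacksquare$

### A.3 Universality of the Networks

We use two standard results.

- **Tietze's theorem.** A continuous map from a closed subset of $\mathbb R^a$ to $\mathbb R^b$ extends continuously to $\mathbb R^a$.
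- **MLP approximation** (Leshno et al., 1993). If $\sigma$ is continuous and not a polynomial, then the maps $z\mapsto A\sigma(Bz+\beta)$ of arbitrary width are uniformly dense in $C(K,\mathbb R^b)$ for every compact $K\subseteq\mathbb R^a$.

*Proof of Corollary 1(a) and (b).* The stated forms are clearly invariant. For the converse, consider the encoder $(v,x)\mapsto(L_1(vv^\top),x)$ on $\mathbb S^{n-1}\times\Omega$ in case (a), and the encoder $V\mapsto L_d(VV^\top)$ on $\mathrm{St}(d,n)$ in case (b). The first equals $\phi(v,x)+\phi(-v,x)$.

Each encoder is continuous, and by Proposition 1 its fibers are the orbits. It therefore equals $\psi_i\circ\pi_i$ for a continuous injection $\psi_i$ from the compact orbit space into Euclidean space. Such an injection is an embedding. The proof of Theorem 1 gives (2) with these encoders and with $\rho$ defined on a compact set. Tietze's theorem extends $\rho$ to the whole space. $\blacksquare$

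*Proof of Corollary 1(c).* Write $V=(V_1,\dots,V_l)$. Let each $\phi_{d_i}$ be the identity, so that $\rho$ receives the order 2 tensor $P=(V_iV_i^\top)_{i=1}^l$. Row $0$ of $f$ is basis invariant, so by (b) it equals $h(P)$ for a continuous $h$. Given $\varepsilon>0$, choose an MLP $g(z)=A\sigma(Bz+\beta)$ within $\varepsilon$ of $h$ on the compact set of all such $P$.

For $s\in[n]^n$, put $P[s]=\big(P(s_p,s_q)\big)_{p,q\in[n]}$. If $s$ is a bijection, then $P[s]$ is the tensor obtained from $V$ after listing its rows in the order $s_0,\dots,s_{n-1}$. Equivariance of $f$ gives $h(P[s])=f(V)_{s_0}$. Consequently, for every $p$, the average
$$F(P)_p=\frac1{(n-1)!}\sum_{s\text{ bijective},\ s_0=p}g(P[s])$$
is within $\varepsilon$ of $f(V)_p$.

It remains to check that $F$ is an IGN. Its first layer sends $P$ to the order $n$ tensor $s\mapsto B\,P[s]+\beta$, with $P[s]$ read as a vector. This layer is affine, and it is equivariant because $(\tau P)[s]=P[\tau^{-1}\circ s]$. After applying $\sigma$, the last layer multiplies the channels by $A$ and takes the displayed average. This layer is linear. It is equivariant because $s\mapsto\tau^{-1}\circ s$ matches the bijections beginning with $p$ to those beginning with $\tau^{-1}(p)$. Taking $\rho=F$ completes the proof. $\blacksquare$
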